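\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm{E}}
\def\En{\mathbb{E}_n}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\bX{\mathbf{X}}
\def\hd{\widehat\delta}
\def\hS{\widehat\Sigma}

\begin{document}

\title{How Much Score Markup Do High-Dimensional M-Estimators Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bootstrapping after cross-validation sets the penalty of an $\ell_1$-penalized M-estimator to a markup $c_0$ times an estimated $(1-\alpha)$-quantile of the maximal score. Its known error bounds diverge as $c_0\downarrow1$, although simulated errors do not. We determine the worst-case dependence on $c_0\in[1,2]$ for exactly $s$-sparse models in which the dimension $p$ is polynomial in the sample size $n$, and $s$ is polynomially smaller than $p$ and $\sqrt n$. Under the assumptions of Chetverikov and S{\o}rensen and a stronger growth condition on moments, the usual $\ell_2$ rate holds for all such $c_0$. The worst-case $\ell_1$ error, in contrast, is the usual rate divided by $c_0-1+\ln(s\alpha^{-1}\ln p)/\ln p$. A censored panel model attains this bound, so the markup cannot be dropped in general. For the LASSO in Gaussian linear models with standardized regressors and eigenvalues at least $1/2$, we also find the worst-case $\ell_1$ error as a function of the largest eigenvalue. At the universal threshold and for polylogarithmic $s$, this error can exceed the usual rate by the factor $\ln p/\ln\ln p$, and refitting can inflate the prediction error by the same factor.
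\end{abstract}

\section{Introduction}

Most theory for $\ell_1$-penalized estimators requires the penalty to exceed the noise level by a constant factor; see e.g.\ Bickel et al.\ (2009) and Belloni and Chernozhukov (2013). The researcher has to choose this factor, and the theory says little about how. In this paper, we ask whether the factor is needed, and we answer with matching upper and lower bounds.

We work in the framework of Chetverikov and S{\o}rensen (2021), henceforth CS. The parameter $\theta_0\in\R^p$ minimizes $\E[m(X^\top\theta,Y)]$ for a loss $m$ that is convex in its first argument, and it has at most $s\geqslant1$ non-zero entries. Given $n$ independent copies of $(X,Y)$, the $\ell_1$-penalized M-estimator ($\ell_1$-ME) is
\begin{equation}\label{eq:est}
\widehat\theta(\lambda)\in\operatorname*{argmin}_{\theta\in\R^p}\big\{\En[m(X_i^\top\theta,Y_i)]+\lambda\|\theta\|_1\big\}.
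\end{equation}
Let $U:=m_1'(X^\top\theta_0,Y)$ be the residual and $S:=\En[U_iX_i]$ the score. The bootstrap-after-cross-validation (BCV) method of CS computes an estimate $\widehat q$ of the $(1-\alpha)$-quantile of $\|S\|_\infty$ and sets $\lambda=c_0\widehat q$. For a fixed \emph{markup} $c_0>1$, CS obtain the $\ell_2$ rate $\sqrt s\eta$ and the $\ell_1$ rate $s\eta$, where $\eta:=\sqrt{\ln p/n}$. The constants in their bounds grow like $(c_0-1)^{-1}$ and $(c_0-1)^{-2}$, respectively. Yet their simulations show no loss at $c_0=1$. Belloni et al.\ (2012) made a similar observation for the LASSO, and CS (Section 6.3.2) single out the discrepancy as a key open problem.

We study this problem in the regime where, for some constant $\nu\in(0,1)$,
\begin{equation}\label{eq:regime}
n^{\nu}\leqslant p\leqslant n^{1/\nu},\qquad s\leqslant p^{1-\nu}\qquad\text{and}\qquad s^2\leqslant n^{1-\nu}.
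\end{equation}
The answer depends on the norm. Under the assumptions of CS and a stronger growth condition on moments, we show that the $\ell_2$ rate $\sqrt s\eta$ holds for all $c_0\in[1,2]$, while the worst-case $\ell_1$ error is of exact order
\begin{equation}\label{eq:Delta}
\frac{s\eta}{\Delta},\qquad\text{where}\quad\Delta:=c_0-1+\frac{\ln(s\alpha^{-1}\ln p)}{\ln p}.
\end{equation}
We call $\Delta$ the \emph{effective markup}. With $c_0=1$, bounded $s$ and the benchmark tolerance $\alpha=.1/\ln(p\vee n)$ of CS, the $\ell_1$ rate deteriorates by the factor $\ln p/\ln\ln p$. The main theorem of CS therefore does not extend to $c_0=1$. The lower bound is our main contribution. It is attained by trimmed least squares in a censored panel model, one of the leading examples in CS.

The mechanism is as follows. Without a markup, some irrelevant regressors have scores that almost offset the penalty, so including them costs almost nothing. Suppose that many irrelevant regressors load weakly on a factor that also drives the relevant ones. The estimator then uses the nearly free regressors to undo part of the shrinkage of the relevant coefficients. Since the loadings are weak, this takes a large total weight. Since the weight is spread over many coefficients, it does not change the order of the $\ell_2$ error.

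For the LASSO in the Gaussian linear model we say more. We find the worst-case $\ell_1$ error for every penalty $\lambda\geqslant\sqrt{2\ln(p/s)/n}$ of order $\eta$, over standardized designs with eigenvalues in $[1/2,\Lambda]$, for every $\Lambda\geqslant2$. At the universal threshold $\sqrt{2\ln p/n}$, the rate $s\eta$ holds throughout this class if and only if $\Lambda\wedge(p/s)$ is polynomially smaller than $p$. When $\Lambda\wedge(p/s)=p^{1-o(1)}$, the post-LASSO can also predict worse than the LASSO by an unbounded factor.

Several earlier papers study small penalties for the LASSO. Sun and Zhang (2013) obtain estimation bounds at a fixed multiple, larger than one, of a level below the universal threshold. We borrow their device of controlling the excess of the score over a threshold in a Euclidean norm. Bellec et al.\ (2018) obtain minimax $\ell_1$ and $\ell_2$ rates at a fixed multiple, larger than one, of $\sqrt{2\ln(2\mathrm ep/s)/n}$. Lederer and Vogt (2021) bootstrap the score quantile and inflate it to bound estimation errors. Closest to our work is Bellec (2018), who locates a phase transition for the \emph{prediction} error near $\sqrt{2\ln(p/s)/n}$. His results already show that the Gaussian LASSO needs no markup for prediction. The lower bounds of van de Geer (2018) also concern prediction, and the instance-wise rates of Lecu\'e and Shang (2026) concern the excess risk under diagonal covariance matrices. We know of no earlier result showing that the $\ell_1$ rate can fail at a penalty of order $\eta$ that dominates the score, on a design with eigenvalues bounded away from zero.

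Section \ref{sec:ex} presents our two examples, and Section \ref{sec:det} gives deterministic upper and lower bounds. Section \ref{sec:bcv} treats BCV, and Section \ref{sec:lin} treats the Gaussian linear model. The appendices contain all proofs.

\subsection*{Notation}

We write $\En$ for the sample average, $[k]:=\{1,\dots,k\}$ and $z_+:=z\vee0$. For $J\subseteq[p]$, $\mathbf 1_J$ is the indicator vector of $J$, and $\delta_J$ is $\delta$ with the entries outside $J$ set to zero. We let $T$ be the support of $\theta_0$, $\hS:=\En[X_iX_i^\top]$ and $\|\delta\|_n^2:=\delta^\top\hS\delta$. The estimation error is $\hd:=\widehat\theta(\lambda)-\theta_0$, and statements about it refer to all solutions of \eqref{eq:est} at once. Everything except constants may depend on $n$. The symbols $c$ and $C$ denote positive constants that may change between occurrences, and $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We abbreviate ``with probability approaching one'' by wpa1. Condition \eqref{eq:regime} is maintained in all asymptotic statements.

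\section{Examples}\label{sec:ex}

Both examples have a one-factor structure. Given an integer $d\leqslant p-s$ and a loading $\rho\geqslant0$, let
\begin{equation}\label{eq:factor}
T=[s],\qquad J:=\{s+1,\dots,s+d\},\qquad u:=\mathbf 1_T/\sqrt s,\qquad v:=u/2+\rho\mathbf 1_J.
\end{equation}

\begin{example}[\textbf{Linear Model with One Factor}]\label{ex:lin}
Let $\rho\leqslant1/2$ and $D:=\mathrm{diag}(1-v_j^2)$. Draw $X\sim\mathrm N(0,D+vv^\top)$ and an independent $\varepsilon\sim\mathrm N(0,1)$, and set $\theta_0:=u$ and $Y:=X^\top\theta_0+\varepsilon$. The loss is $m(t,y)=(y-t)^2/2$. The regressors have unit variances, and their covariance matrix has eigenvalues in $[3/4,\,5/4+\rho^2d]$.\qed
\end{example}

\begin{example}[\textbf{Panel Censored Model}]\label{ex:panel}
The outcomes in two periods are
\[
Y_1=(\gamma+X^\top\theta_0+\varepsilon_1)_+\quad\text{and}\quad Y_2=(\gamma+\varepsilon_2)_+,
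\]
where $\gamma$ is a fixed effect and the second-period regressors are zero. We use the trimmed least squares loss of Honor\'e (1992). This is the continuously differentiable function of $t$ that equals $(y_1-y_2-t)^2$ on $[-y_2,y_1]$ and is affine on either side of that interval.

Set $d:=\lfloor(p/2)\wedge\sqrt n\rfloor$, $\tau:=\sqrt{s/d}$ and $\theta_0:=\tau u$. Let $D$ be diagonal, with entries one on $T\cup J$ and $\ln d/\ln p$ elsewhere. There are two equally likely types of units.
\begin{itemize}
\item A \emph{regular} unit has $X\sim\mathrm N(0,D)$, $\gamma=3+|X^\top\theta_0|$ and $\varepsilon_1=-\varepsilon_2=\xi/2$, where $\xi$ is an independent uniform random sign.
\item A \emph{marginal} unit has $X=v$, $\gamma=\tau$ and $\varepsilon_1=\varepsilon_2=0$.
\end{itemize}
The errors are exchangeable given $(X,\gamma)$. The marginal units supply the factor. Their outcomes $(3\tau/2,\tau)$ lie close to the censoring point, so their loss has a small slope. This keeps the model within the assumptions of CS even though $\|v\|_2$ is large.\qed
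\end{example}

\section{Non-Asymptotic Bounds on Estimation Error}\label{sec:det}

Define $R(t):=m(X^\top\theta_0+t,Y)-m(X^\top\theta_0,Y)-Ut$, which is convex and non-negative, and let $R_i$ be its version for observation $i$. With $Q(\delta):=\En[R_i(X_i^\top\delta)]$, the errors $\hd$ are the minimizers of
\[
F(\delta):=Q(\delta)+S^\top\delta+\lambda(\|\theta_0+\delta\|_1-\|\theta_0\|_1).
\]
The two lemmas in this section hold for a fixed data set and a fixed $\lambda>0$. The first shows that a relative slack $\zeta$ between penalty and score is needed only in a mean-square sense, and that the size of the slack affects only the $\ell_1$ bound.

\begin{lem}[\textbf{Upper Bound}]\label{lem:up}
Let $\zeta,c_Q\in(0,1]$, $A:=5/c_Q$ and $\mathcal B:=\{\delta:\|\delta\|_2\leqslant A\sqrt s\lambda,\ \|\delta\|_1\leqslant As\lambda/\zeta\}$. Suppose that
\[
\sum_{j=1}^p\big(|S_j|-(1-\zeta)\lambda\big)_+^2\leqslant s\lambda^2\qquad\text{and}\qquad Q(\delta)\geqslant c_Q\|\delta\|_2^2-s\lambda^2\ \text{ for all }\delta\in\mathcal B.
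\]
Then $\hd\in\mathcal B$ and $Q(\hd)\leqslant3As\lambda^2$.
\end{lem}

The second lemma is a converse for one-factor designs. Here $g$ is the relative distance from the penalty to the scores of the nearly free regressors.

\begin{lem}[\textbf{Lower Bound}]\label{lem:low}
In the notation of \eqref{eq:factor}, let $\mu:=\sqrt s\lambda$ and $\theta_0=\tau u$ with $\tau\geqslant2\mu$. Let $H:=D+vv^\top$, where $D$ is diagonal with entries in $[\underline h,1]$, $\underline h>0$, that equal a common $h\geqslant1/2$ on $T$. Suppose that, for some $w\geqslant s\lambda$,
\begin{equation}\label{eq:lowcond}
\sup_{\|\delta\|_1\leqslant w}\Big|Q(\delta)-\frac{\delta^\top H\delta}{2}\Big|\leqslant\frac{\mu^2}{200},\qquad\|S_T\|_2\leqslant\frac{\mu}{400},\qquad\sum_{j=1}^p(|S_j|-\lambda)_+^2\leqslant\frac{\underline h\mu^2}{100}.
\end{equation}
\begin{enumerate}
\item Then $\|\hd\|_1\geqslant s\lambda^2/(3\lambda+3\|S\|_\infty)$.
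\item Suppose also that $\rho=32g/\sqrt s$ for some $g>0$, that $w\geqslant(2+1/g)s\lambda$, and that $S_j\leqslant-(1-g)\lambda$ for at least $s/g^2$ indices $j\in J$. Then $\|\hd\|_1\geqslant s\lambda/(500g)$.
\end{enumerate}
\end{lem}

\section{Bootstrapping after Cross-Validation with a Small Markup}\label{sec:bcv}

We first recall the method. Split the sample into $K$ folds and select a penalty from a grid by cross-validation. Let $\widehat U_i:=m_1'(X_i^\top\widehat\theta_{(i)},Y_i)$, where $\widehat\theta_{(i)}$ is the $\ell_1$-ME computed at the selected penalty without the fold containing $i$. With independent standard normal multipliers $e_i$, let $\widehat q$ be the $(1-\alpha)$-quantile of $\|\En[e_i\widehat U_iX_i]\|_\infty$ given the data. The BCV penalty is $\lambda=c_0\widehat q$.

The next assumption collects Assumptions 3.1--3.5 and 4.1 of CS for the parameter space $\R^p$.

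\begin{assumption}[\textbf{Model}]\label{as:model}
There are positive constants $c_M\leqslant1$, $c_M'$, $c_L$, $C_L$, $c_U$, $C_U$ and $r>4$, sequences $B_n,\widetilde B_n\geqslant1$, and a function $L=L(X,Y)\geqslant1$ such that the following hold.
\begin{enumerate}
\item The function $m(\cdot,y)$ is convex. For each $\theta$, $m(X^\top\theta,Y)$ is integrable and $m_1'(X^\top\theta,Y)$ exists almost surely.
\item If $\|\delta\|_2\leqslant c_M'$, then $\E[m(X^\top(\theta_0+\delta),Y)-m(X^\top\theta_0,Y)]\geqslant c_M\|\delta\|_2^2$.
\item The map $t\mapsto m(x^\top\theta_0+t,y)$ is $L(x,y)$-Lipschitz on $[-c_L,c_L]$. Moreover, $\max_j\E[L^2X_j^2]\leqslant C_L^2$ and $\E[L^r\|X\|_\infty^r]\leqslant B_n^r$.
\item If $\|\delta\|_2\leqslant c_L$, then
\begin{align*}
\E\big[|m(X^\top(\theta_0+\delta),Y)-m(X^\top\theta_0,Y)|^2\big]&\leqslant C_L^2\|\delta\|_2^2,\\
\E\big[|m_1'(X^\top(\theta_0+\delta),Y)-U|^2\big]&\leqslant C_L^2\|\delta\|_2.
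\end{align*}
\item For all $j$, $c_U^2\leqslant\E[U^2X_j^2]\leqslant C_U^2$ and $\E[U^4X_j^4]\leqslant\widetilde B_n^2$. Moreover, $\E[\|UX\|_\infty^4]\leqslant\widetilde B_n^4$.
\end{enumerate}
\end{assumption}

The tuning is that of CS, except that the markup may equal one and may vary with $n$.

\begin{assumption}[\textbf{Tuning}]\label{as:tune}
The number of folds $K\geqslant2$ is fixed, and each fold contains at least a constant fraction of the sample. The grid is $\{C_\Lambda a^k:a^k\geqslant c_\Lambda/n,\ k=0,1,\dots\}$ for constants $c_\Lambda,C_\Lambda>0$ and $a\in(0,1)$. The non-random sequences $c_0$ and $\alpha$ satisfy $c_0\in[1,2]$, $\alpha\to0$ and $\ln(1/\alpha)\lesssim\ln p$.
\end{assumption}

\begin{thm}[\textbf{Convergence Rates for Markups in $[1,2]$}]\label{thm:up}
Let \eqref{eq:regime} and Assumptions \ref{as:model} and \ref{as:tune} hold, and suppose that
\begin{equation}\label{eq:growth}
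(n^{1/r}B_n)^6s^2+\widetilde B_n^4\lesssim n^{1-\nu'}\quad\text{for some constant }\nu'>0.
\end{equation}
Then wpa1 the $\ell_1$-ME with the BCV penalty satisfies
\[
\|\hd\|_2\leqslant C\sqrt s\eta\qquad\text{and}\qquad\|\hd\|_1\leqslant Cs\eta/\Delta,
\]
with $\Delta$ given in \eqref{eq:Delta}.
\end{thm}

Our main result is that the $\ell_1$ bound is sharp for every admissible choice of $p$, $s$, $c_0$ and $\alpha$.

\begin{thm}[\textbf{Matching Lower Bound}]\label{thm:low}
Let \eqref{eq:regime} and Assumption \ref{as:tune} hold. There is a constant $C_1$, depending only on $\nu$, for which Example \ref{ex:panel} with $\rho=32C_1\Delta/\sqrt s$ has the following properties. For all large $n$, it satisfies Assumption \ref{as:model} and \eqref{eq:growth}, and wpa1 the $\ell_1$-ME with the BCV penalty satisfies
\[
\|\hd\|_1\geqslant cs\eta/\Delta.
\]
\end{thm}

\begin{rem}[\textbf{Comparison with CS}]
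Condition \eqref{eq:growth} implies the growth conditions in Theorem 4.1 of CS. The example thus meets every hypothesis of that theorem, except that $c_0$ need not be a constant above one. Conversely, if $\widetilde B_n$ and, for every $r$, $B_n$ are polylogarithmic, then \eqref{eq:growth} follows from \eqref{eq:regime} by taking $r$ large. Under \eqref{eq:regime} and \eqref{eq:growth}, the factor $(c_0-1)^{-1}$ in the $\ell_2$ bound of CS can be removed. The factor $(c_0-1)^{-2}$ in their $\ell_1$ bound can be replaced by $1/\Delta$ and by nothing of smaller order.\qed
\end{rem}

\begin{rem}[\textbf{Markup versus Tolerance}]
The rate $s\eta$ is guaranteed if and only if $\Delta$ is bounded away from zero. CS experiment with the two rules $\alpha=10/n$ and $\alpha=.1/\ln(p\vee n)$. The first makes the markup unnecessary. The second does not when $s=p^{o(1)}$. The estimation errors reported by CS are $\ell_2$ errors, for which Theorem \ref{thm:up} gives the same rate under either rule.\qed
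\end{rem}

\section{The Role of the Largest Eigenvalue}\label{sec:lin}

We now ask which designs make a markup necessary. Consider the LASSO, with $m(t,y)=(y-t)^2/2$, in the model $Y=X^\top\theta_0+\varepsilon$, where $X\sim\mathrm N(0,\Sigma)$ and $\varepsilon\sim\mathrm N(0,1)$ are independent. For $\Lambda=\Lambda_n\geqslant2$, let $\mathcal P(\Lambda)$ be the class of such models in which $\|\theta_0\|_0\leqslant s$ and $\Sigma$ has unit diagonal and eigenvalues in $[1/2,\Lambda]$. A post-LASSO estimator $\widetilde\theta$ is any least squares fit on the support of a LASSO solution.

\begin{thm}[\textbf{Worst-Case $\ell_1$ Error of the LASSO}]\label{thm:lin}
Let \eqref{eq:regime} hold, let $\lambda$ be non-random with $2\ln(p/s)\leqslant n\lambda^2\lesssim\ln p$, and define
\[
\Delta^*:=\frac{n\lambda^2-2\ln\big(\Lambda\wedge(p/s)\big)+2\ln\ln p}{n\lambda^2}.
\]
\begin{enumerate}
\item Along every sequence of models in $\mathcal P(\Lambda)$, wpa1,
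\[
\|\hd\|_2+\|\hd\|_n\leqslant C\sqrt s\eta\qquad\text{and}\qquad\|\hd\|_1\leqslant Cs\eta/\Delta^*,
\]
where $C$ does not depend on the sequence.
\item There is a sequence of models in $\mathcal P(\Lambda)$, of the form in Example \ref{ex:lin}, along which $\|\hd\|_1\geqslant cs\eta/\Delta^*$ wpa1.
\item If $\Delta^*\to0$, then along the same sequence, wpa1,
\[
\inf_{0<\lambda'\leqslant\lambda}\|\widehat\theta(\lambda')-\theta_0\|_1\geqslant\frac{cs\eta}{\Delta^*}\qquad\text{and}\qquad\|\widetilde\theta-\theta_0\|_n\geqslant\frac{c\sqrt s\eta}{\Delta^*}
\]
for every post-LASSO estimator $\widetilde\theta$ based on the penalty $\lambda$.
\end{enumerate}
\end{thm}

For instance, take $\lambda=\sqrt{2\ln(p/s)/n}$ and $\Lambda\geqslant p/s$. Then $\Delta^*\asymp\ln\ln p/\ln p$ for every $s$ allowed by \eqref{eq:regime}. This penalty gives the usual prediction rate, but its worst-case $\ell_1$ error is too large by the factor $\ln p/\ln\ln p$. With bounded $\Lambda$, the same penalty gives both usual rates. Part 3 also lets us treat data-driven penalties.

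\begin{cor}[\textbf{Common Penalty Rules}]\label{cor:rules}
Let \eqref{eq:regime} and Assumption \ref{as:tune} hold with $s\leqslant(\ln p)^{C}$, $c_0=1$ and $\alpha=.1/\ln(p\vee n)$. There is a sequence of models of the form in Example \ref{ex:lin} along which, wpa1,
\[
\|\widehat\theta(\lambda)-\theta_0\|_1\geqslant cs\eta\,\frac{\ln p}{\ln\ln p}
\]
for each of the penalties $\lambda=\sqrt{2\ln p/n}$, $\lambda=\Phi^{-1}(1-\alpha/(2p))/\sqrt n$ and $\lambda=\widehat q$, where $\Phi$ is the standard normal distribution function.
\end{cor}

\begin{rem}[\textbf{Sparse Eigenvalues}]
The second penalty is the homoskedastic rule of Belloni et al.\ (2012) without its markup. In the design used for the corollary, $\rho^2s\ln p\to0$. All principal submatrices of $\Sigma$ of order at most $s\ln p$ therefore have eigenvalues in $[3/4,\,5/4+o(1)]$. Bounds on sparse eigenvalues of this order cannot replace the markup.\qed
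\end{rem}

\begin{rem}[\textbf{Scope}]
The losses we find are logarithmic, and we have not optimized constants, so the results do not predict the size of the effect in small samples. We prove the dependence on $\Lambda$ only for the Gaussian linear model. For refitted estimators we prove only a lower bound.\qed
\end{rem}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellec, P. C. (2018): ``The noise barrier and the large signal bias of the Lasso and other convex estimators,'' arXiv:1804.01230.

Bellec, P. C., G. Lecu\'e, and A. B. Tsybakov (2018): ``Slope meets Lasso: Improved oracle bounds and optimality,'' \emph{Annals of Statistics}, 46, 3603--3642.

Bellec, P. C. and A. B. Tsybakov (2017): ``Bounds on the prediction error of penalized least squares estimators with convex penalty,'' in \emph{Modern Problems of Stochastic Analysis and Statistics}, Springer.

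Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012): ``Sparse models and methods for optimal instruments with an application to eminent domain,'' \emph{Econometrica}, 80, 2369--2429.

Belloni, A. and V. Chernozhukov (2013): ``Least squares after model selection in high-dimensional sparse models,'' \emph{Bernoulli}, 19, 521--547.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009): ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Annals of Statistics}, 37, 1705--1732.

Chen, W.-K., N. Dafnis, and G. Paouris (2015): ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Advances in Mathematics}, 280, 643--689.

Chetverikov, D. and J. R.-V. S{\o}rensen (2021): ``Selecting penalty parameters of high-dimensional M-estimators using bootstrapping after cross-validation,'' arXiv:2104.04716. Numbering refers to the revised version with this title.

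Honor\'e, B. E. (1992): ``Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects,'' \emph{Econometrica}, 60, 533--565.

Lecu\'e, G. and Z. Shang (2026): ``Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method,'' arXiv:2610.30622.

Lederer, J. and M. Vogt (2021): ``Estimating the Lasso's effective noise,'' \emph{Journal of Machine Learning Research}, 22.

Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach Spaces}, Springer.

Sun, T. and C.-H. Zhang (2013): ``Sparse matrix inversion with scaled Lasso,'' \emph{Journal of Machine Learning Research}, 14, 3385--3418.

Tibshirani, R. J. and J. Taylor (2012): ``Degrees of freedom in lasso problems,'' \emph{Annals of Statistics}, 40, 1198--1232.

van de Geer, S. (2018): ``On tight bounds for the Lasso,'' \emph{Journal of Machine Learning Research}, 19, 1--48.
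\endgroup

\appendix

\section{Verification of High-Level Assumptions}\label{app:ver}

We verify Assumption \ref{as:model} and \eqref{eq:growth} for Example \ref{ex:panel} whenever $s\rho^2\lesssim1$. This covers Theorem \ref{thm:low}, since $\Delta\lesssim1$. By \eqref{eq:regime}, for large $n$ we have $s\ln^3p\leqslant d\leqslant p-s$ and $\nu/3\leqslant D_{jj}\leqslant1$. Also,
\begin{equation}\label{eq:v}
\|v\|_\infty\lesssim s^{-1/2}\qquad\text{and}\qquad\tau^2\|v\|_2^2=\frac{s}{4d}+s\rho^2\lesssim1.
\end{equation}
The loss is convex, and its derivative is $2$-Lipschitz, so $0\leqslant R(t)\leqslant t^2$. Direct substitution gives
\begin{equation}\label{eq:types}
\begin{array}{lll}
\text{regular units:}&U=-2\xi,&R(t)=t^2\text{ for }|t|\leqslant2;\\[2pt]
\text{marginal units:}&U=0,&R(t)=t^2\text{ for }|t|\leqslant\tau,\text{ and }\sup_t|m_1'(t,Y)|\leqslant3\tau.
\end{array}
\end{equation}
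Part 1 of the assumption follows.

Since $\E[UX]=0$, the excess risk in Part 2 equals $\E[R(X^\top\delta)]$. For $\|\delta\|_2\leqslant1$, the regular units alone contribute at least $\frac12\E[N^2\mathbf 1(|N|\leqslant2)]\,\delta^\top D\delta$, where $N\sim\mathrm N(0,1)$. This gives Part 2 and, by convexity, shows that $\theta_0$ is the unique population minimizer.

For Part 3, take $c_L=1$ and $L(x,y)=2+|m_1'(x^\top\theta_0,y)|$. Then $L\leqslant4$ almost surely, so every fixed $r$ is allowed, with $B_n\asymp\sqrt{\ln p}$.

For Part 4, put $t=X^\top\delta$ with $\|\delta\|_2\leqslant1$. For a regular unit, the loss changes by at most $2|t|+t^2$ and its derivative by at most $2|t|$. Both have second moments $O(\|\delta\|_2^2)$. For a marginal unit, the loss changes by at most $3\tau\|v\|_2\|\delta\|_2$. The squared change in its derivative is at most $3\tau\cdot2|t|\leqslant6\tau\|v\|_2\|\delta\|_2$. Now use \eqref{eq:v}.

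Part 5 holds with $\E[U^2X_j^2]=2D_{jj}$ and $\widetilde B_n\asymp\sqrt{\ln p}$. Finally, $r=24/\nu$ gives \eqref{eq:growth} with $\nu'=\nu/2$.

\section{Proofs for Statements in Main Text}

\subsection{Proofs for Section \ref{sec:det}}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:up}}]
By the first hypothesis and the Cauchy--Schwarz inequality, $S^\top\delta\geqslant-(1-\zeta)\lambda\|\delta\|_1-\sqrt s\lambda\|\delta\|_2$. Also,
\begin{equation}\label{eq:l1}
\|\theta_0+\delta\|_1-\|\theta_0\|_1\geqslant\|\delta\|_1-2\|\delta_T\|_1\geqslant\|\delta\|_1-2\sqrt s\|\delta\|_2.
\end{equation}
Hence
\begin{equation}\label{eq:Flow}
F(\delta)\geqslant Q(\delta)-3\sqrt s\lambda\|\delta\|_2+\zeta\lambda\|\delta\|_1.
\end{equation}
Put $x:=\|\delta\|_2/(\sqrt s\lambda)$ and $y:=\zeta\|\delta\|_1/(s\lambda)$. On $\mathcal B$ we get $F(\delta)/(s\lambda^2)\geqslant c_Qx^2-3x-1+y$. If $x=A$, this is at least $10/c_Q-1>0$. If $y=A$, it is at least $-9/(4c_Q)-1+5/c_Q>0$. So $F>0$ on the boundary of $\mathcal B$. As $F$ is convex and $F(0)=0$, every minimizer lies in $\mathcal B$. The bound on $Q(\hd)$ follows from \eqref{eq:Flow} and $F(\hd)\leqslant0$.
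\end{proof}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:low}}]
For Part 1, $u^\top Hu\leqslant5/4$ and \eqref{eq:lowcond} give
\[
F(\hd)\leqslant F(-\mu u/2)\leqslant\Big(\frac5{32}+\frac1{200}+\frac1{800}-\frac12\Big)\mu^2\leqslant-\frac{\mu^2}3.
\]
Since $Q\geqslant0$, we also have $F(\hd)\geqslant-(\lambda+\|S\|_\infty)\|\hd\|_1$, and the claim follows. We prove Part 2 in two steps.

\textbf{Step 1:} We exhibit a point with a low criterion value. Let $N:=\{j\in J:S_j\leqslant-(1-g)\lambda\}$ and
\[
t:=\frac{\mu}{2h\rho}\leqslant\frac{s\lambda}{32g},\qquad\delta^*:=-\frac\mu hu+\frac t{|N|}\mathbf 1_N.
\]
Then $v^\top\delta^*=0$ and $\|\delta^*\|_1\leqslant w$. The entries of $\theta_0+\delta^*$ are non-negative, so the penalty term in $F(\delta^*)$ equals $-\mu^2/h+\lambda t$. Moreover,
\[
S^\top\delta^*\leqslant\frac{\mu^2}{200}-(1-g)\lambda t\qquad\text{and}\qquad Q(\delta^*)\leqslant\frac{\mu^2}{2h}+\frac{t^2}{2|N|}+\frac{\mu^2}{200}.
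\]
Since $g\lambda t\leqslant\mu^2/32$ and $t^2/(2|N|)\leqslant\mu^2/2048$, we obtain
\begin{equation}\label{eq:test}
F(\delta^*)\leqslant-\frac{\mu^2}{2h}+.042\mu^2.
\end{equation}

\textbf{Step 2:} We show that no point with a small $\ell_1$ norm does as well. Let $\|\delta\|_1\leqslant w$. The penalty term in $F(\delta)$ is at least $\mu u^\top\delta+\lambda\|\delta_{T^c}\|_1$, and $(v^\top\delta)^2/2\geqslant-\mu v^\top\delta/2-\mu^2/8$. Therefore
\begin{align*}
F(\delta)&\geqslant\Big[\frac h2\|\delta_T\|_2^2+\Big(\frac34\mu u+S_T\Big)^{\!\top}\delta_T\Big]+\sum_{j\notin T}\Big[\frac{\underline h}2\delta_j^2-(|S_j|-\lambda)_+|\delta_j|\Big]\\
&\quad-\frac{\mu\rho}2\|\delta\|_1-\frac{\mu^2}8-\frac{\mu^2}{200}.
\end{align*}
The first bracket is at least $-(.7525\mu)^2/(2h)\geqslant-\mu^2/(2h)+.216\mu^2$, because $h\leqslant1$. The sum is at least $-\mu^2/200$. Thus
\[
F(\delta)\geqslant-\frac{\mu^2}{2h}+.081\mu^2-\frac{\mu\rho}2\|\delta\|_1.
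\]
If $\|\hd\|_1\leqslant w$, comparison with \eqref{eq:test} gives $\|\hd\|_1\geqslant.078\mu/\rho\geqslant s\lambda/(500g)$. Otherwise the claim follows from $w\geqslant s\lambda/g$.
\end{proof}

\subsection{Proofs for Section \ref{sec:bcv}}

From here on, $n$ is large and $w:=s\eta\ln p$. Define
\[
\kappa:=n^{1/r}B_n\ln n,\quad\chi:=\mathbf 1(L\|X\|_\infty\leqslant\kappa),\quad\sigma_j^2:=\E[U^2X_j^2],\quad\widehat\sigma_j^2:=\En[\widehat U_i^2X_{i,j}^2].
\]
By Markov's inequality, $\P(\chi=0)\leqslant1/(n\ln^rn)$, so wpa1 all $\chi_i$ equal one. By \eqref{eq:growth}, $\kappa^3s/\sqrt n$ tends to zero polynomially fast. Note also that $|U|\leqslant L$, and that $\E[UX]=0$ by Theorem \ref{tool:cs}. We use two lemmas, which are proved after the theorems.

\begin{lem}[\textbf{Hidden Markup}]\label{lem:hidden}
Under the conditions of Theorem \ref{thm:up}, there are a constant $b>0$ and a non-random $\zeta\in(0,1]$ with $\zeta\asymp\Delta$ such that the following hold for the BCV penalty. Wpa1, $\lambda\asymp\eta$ and
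\begin{equation}\label{eq:resid}
\max_j\En[(\widehat U_i-U_i)^2X_{i,j}^2]\leqslant n^{-4b}.
\end{equation}
In addition, $\sum_j(|S_j|-(1-\zeta)\lambda)_+^2=o_{\P}(s\eta^2)$.
\end{lem}

\begin{lem}[\textbf{Empirical Margin}]\label{lem:margin}
Under the conditions of Theorem \ref{thm:up}, for every constant $C$ we have $Q(\delta)\geqslant c_M\|\delta\|_2^2-o_{\P}(s\eta^2)$ uniformly over $\|\delta\|_1\leqslant w$ and $\|\delta\|_2\leqslant C\sqrt s\eta$.
\end{lem}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:up}}]
Since $\Delta\geqslant\ln\ln p/\ln p$, we have $s\eta/\zeta=o(w)$. By Lemmas \ref{lem:hidden} and \ref{lem:margin}, the hypotheses of Lemma \ref{lem:up} therefore hold wpa1 with $c_Q=c_M$. Its conclusion is the claim.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:low}}]
By Appendix \ref{app:ver}, the conditions of Theorem \ref{thm:up} hold for any constant $C_1$, so Lemma \ref{lem:hidden} applies. We proceed in three steps.

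\textbf{Step 1:} We bound the penalty from above. Bernstein's inequality gives $\max_j|\En[U_i^2X_{i,j}^2]-2D_{jj}|=O_{\P}(\eta)$. Together with \eqref{eq:resid}, this shows that wpa1 $\widehat\sigma_j\leqslant(1+1/\ln p)\sqrt{2D_{jj}}$ for all $j$. Put $x_1:=\sqrt{2\ln(3d/\alpha)}$. Given the data, $\sqrt n\En[e_i\widehat U_iX_{i,j}]\sim\mathrm N(0,\widehat\sigma_j^2)$. By \eqref{eq:mills}, the conditional probability that one of these variables exceeds $\sqrt2(1+1/\ln p)x_1$ in absolute value is then at most
\[
(s+d)\frac{\alpha}{3d}+p\Big(\frac{\alpha}{3d}\Big)^{\ln p/\ln d}\leqslant\frac{2\alpha}3+\frac\alpha3=\alpha.
\]
Hence $\sqrt n\lambda\leqslant c_0\sqrt2(1+1/\ln p)x_1$ wpa1.

\textbf{Step 2:} We find many nearly free regressors. Given the types of the units, the variables $\sqrt nS_j$, $j\in J$, are independent centered normals with a common variance $2+O_{\P}(n^{-1/2})$. Let $y$ be as in Lemma \ref{tool:gauss}.2. Wpa1, at least $s\ln^2p$ indices $j\in J$ satisfy $-\sqrt nS_j\geqslant\sqrt2(1-1/\ln p)y$. For these indices, Step 1 and $y/x_1\geqslant y^2/x_1^2$ give
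\[
\frac{-S_j}\lambda\geqslant1-\frac2{\ln p}-(c_0-1)-\frac{\ln(3s\alpha^{-1}\ln^3p)}{\ln d}\geqslant1-C_1\Delta.
\]
Here $C_1$ can be chosen to depend only on $\nu$, because $\ln d\geqslant(\nu/3)\ln p$. Fix this $C_1$ and set $g:=C_1\Delta$. Since $g\ln p\to\infty$, we have $s\ln^2p\geqslant s/g^2$ and, wpa1, $w\geqslant(2+1/g)s\lambda$.

\textbf{Step 3:} We check the remaining hypotheses of Lemma \ref{lem:low}, with $h=1$ and $\underline h=\nu/3$. Since $\tau\geqslant\sqrt sn^{-1/4}$, we have $\tau\geqslant2\mu$ wpa1, and $\|v\|_\infty w=o(\tau)$ by \eqref{eq:v}. Wpa1, all regular units have $\|X_i\|_\infty w\leqslant2$. By \eqref{eq:types}, it follows that $Q(\delta)=\delta^\top\hS\delta$ whenever $\|\delta\|_1\leqslant w$. Now $\E[\hS]=H/2$, and by Bernstein's inequality the entries of $\hS-H/2$ are uniformly $O_{\P}(\eta)$. The supremum in \eqref{eq:lowcond} is thus $O_{\P}(\eta w^2)=o_{\P}(s\eta^2)$. Next, $\E\|S_T\|_2^2=2s/n=o(s\eta^2)$. The last condition in \eqref{eq:lowcond} follows from Lemma \ref{lem:hidden}. Lemma \ref{lem:low}.2 now gives $\|\hd\|_1\geqslant s\lambda/(500C_1\Delta)$ wpa1, and $\lambda\gtrsim\eta$ wpa1.
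\end{proof}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:hidden}}]
\textbf{Step 1:} We compare $\widehat q$ with a Gaussian quantile. By Theorem \ref{tool:cs}.1, the left side of \eqref{eq:resid} is wpa1 at most $C\kappa^2\ln^3n\sqrt{s/n}$, which is polynomially small. This gives \eqref{eq:resid} for a small $b>0$. Let $G\sim\mathrm N(0,\Omega)$ with $\Omega:=\E[U^2XX^\top]$, put $\beta:=\alpha+n^{-b}$, and let $x$ be the $(1-\beta)$-quantile of $\|G\|_\infty$. If $b$ is small enough, Theorem \ref{tool:cs}.2 and \eqref{eq:growth} give
\begin{equation}\label{eq:lamlow}
\sqrt n\lambda\geqslant c_0x\quad\text{wpa1}.
\end{equation}
Bernstein's inequality for the variables $\chi U^2X_j^2\leqslant\kappa^2$, combined with \eqref{eq:resid}, shows that $\max_j\widehat\sigma_j\lesssim1$ wpa1. The union bound then gives $\lambda\lesssim\eta$ wpa1. The union bound also gives $x\lesssim\sqrt{\ln p}$.

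\textbf{Step 2:} We reverse the union bound. The first inequality in Assumption \ref{as:model}.4 and Fatou's lemma give $\delta^\top\Omega\delta\leqslant C_L^2\|\delta\|_2^2$ for all $\delta$. Hence Theorem \ref{tool:cdp} applies with $\Gamma:=C_L^2/c_U^2$, and
\[
1-\beta\leqslant\prod_j\P(|G_j|\leqslant x)^{1/\Gamma}\leqslant\exp\Big(-\frac1\Gamma\sum_j\P(|G_j|>x)\Big).
\]
So $\sum_j\P(|G_j|>x)\lesssim\beta$, and \eqref{eq:mills} yields
\begin{equation}\label{eq:sumexp}
\sum_j\mathrm e^{-x^2/(2\sigma_j^2)}\lesssim\beta\sqrt{\ln p}.
\end{equation}
As $\sigma_j\geqslant c_U$, this forces $x\gtrsim\sqrt{\ln p}$. By \eqref{eq:lamlow}, $\lambda\gtrsim\eta$ wpa1.

\textbf{Step 3:} We pass to the actual score. Let $Z_j:=\chi UX_j$ and $\overline S_j:=\En[Z_{i,j}]$, so that $\overline S=S$ wpa1. We have $|Z_j|\leqslant\kappa$ and $|\E Z_j|\leqslant B_n^r\kappa^{1-r}\leqslant\kappa/n$. Using $\mathrm e^z\leqslant1+z+z^2\mathrm e^{|z|}/2$, we obtain for $t=x/\sigma_j^2$ that
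\[
\E\,\mathrm e^{\pm t\sqrt n\,\overline S_j}\leqslant\exp\Big(\frac{t\kappa}{\sqrt n}+\frac{t^2\sigma_j^2}2\mathrm e^{t\kappa/\sqrt n}\Big)\leqslant2\mathrm e^{t^2\sigma_j^2/2}.
\]
Set $\zeta':=c\ln(s\beta^{-1}\ln p)/\ln p$, with $c$ so small that $\zeta'\leqslant1/2$ and $\exp(\zeta'x^2/c_U^2)\leqslant s\beta^{-1}\ln p$. Lemma \ref{tool:gauss}.1 and \eqref{eq:sumexp} give
\[
\E\sum_j\big(\sqrt n|\overline S_j|-(1-\zeta')x\big)_+^2\lesssim\frac1{\ln p}\cdot\frac{s\ln p}\beta\cdot\beta\sqrt{\ln p}=o(s\ln p).
\]
Let $\zeta:=(c_0-1+\zeta')/c_0$. By \eqref{eq:lamlow}, $(1-\zeta)\sqrt n\lambda\geqslant(1-\zeta')x$ wpa1, and the last claim of the lemma follows. Finally, $\ln(1/\alpha)\lesssim\ln n$ and $\alpha\to0$ imply $\ln(1/\beta)\asymp\ln(1/\alpha)$. Thus $\zeta\asymp\Delta$.
\end{proof}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:margin}}]
Since $R\geqslant0$, we have $Q(\delta)\geqslant\En[\chi_iR_i(X_i^\top\delta)]$. Since $\E[UX]=0$, Assumption \ref{as:model}.2 gives $\E[R(X^\top\delta)]\geqslant c_M\|\delta\|_2^2$. Assumption \ref{as:model}.4 and the bound on $\Omega$ in the previous proof give $\E[R(X^\top\delta)^2]\leqslant4C_L^2\|\delta\|_2^2$. By the Cauchy--Schwarz inequality,
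\[
\E[(1-\chi)R(X^\top\delta)]\leqslant2C_L\|\delta\|_2/\sqrt n=o(s\eta^2).
\]
It remains to control the centered process.

Let $\omega$ be the Lipschitz constant of $R$ on $[-w\|X\|_\infty,w\|X\|_\infty]$. If $\chi=1$, this interval lies in $[-c_L,c_L]$, so $\omega\leqslant2L$ and $\omega\|X\|_\infty\leqslant2\kappa$. We claim that
\begin{equation}\label{eq:omega}
\max_j\E[\chi\omega^2X_j^2]\lesssim\kappa^2w^{2/3}.
\end{equation}
Where $|X_j|\leqslant w^{1/3}\|X\|_\infty$, we have $\chi\omega^2X_j^2\leqslant4\kappa^2w^{2/3}$. Elsewhere $w\|X\|_\infty<w^{2/3}|X_j|$, so by convexity
\[
\omega\leqslant\max_\pm\big|m_1'(X^\top\theta_0\pm w^{2/3}X_j,Y)-U\big|.
\]
Applying Assumption \ref{as:model}.4 along the $j$th coordinate axis shows that the right side has second moment at most $2C_L^2w^{2/3}$. As $\chi X_j^2\leqslant\kappa^2$, this proves \eqref{eq:omega}.

Let $\xi_i$ be independent uniform random signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and Bernstein's inequality give
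\[
\E\sup_{\|\delta\|_1\leqslant w}\big|(\En-\E)[\chi_iR_i(X_i^\top\delta)]\big|\leqslant4w\,\E\big\|\En[\xi_i\chi_i\omega_iX_i]\big\|_\infty\lesssim w\kappa\big(w^{1/3}\eta+\eta^2\big).
\]
The right side equals $s\eta^2\cdot\kappa(w^{1/3}+\eta)\ln p$. This is $o(s\eta^2)$ because $\kappa^3s\eta\ln^4p\to0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lin}}

Let $\bX$ be the $n\times p$ regressor matrix, with columns $\bX_j$, and let $\boldsymbol\varepsilon$ be the vector of errors. Put $x:=\sqrt n\lambda\asymp\sqrt{\ln p}$, $V:=-S=\bX^\top\boldsymbol\varepsilon/n$ and $W:=\hS\hd$. The optimality conditions for the LASSO read
\begin{equation}\label{eq:kkt}
V_j-W_j=\lambda z_j,\qquad|z_j|\leqslant1,\qquad z_j=\mathrm{sgn}(\widehat\theta_j)\ \text{ if }\ \widehat\theta_j\neq0.
\end{equation}
By Bernstein's inequality, wpa1 all entries of $V$ and of $\hS-\Sigma$ are at most $C\eta$ in absolute value. Since $Q(\delta)=\|\delta\|_n^2/2$, it follows that
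\begin{equation}\label{eq:quad}
\sup_{\|\delta\|_1\leqslant w}|Q(\delta)-\delta^\top\Sigma\delta/2|=o_{\P}(s\eta^2).
\end{equation}
Where the proofs distinguish two cases, we argue along each of the two corresponding subsequences.

\begin{proof}[\textsc{Proof of Theorem \ref{thm:lin}, Part 1}]
\textbf{Step 1:} We first ignore $\Lambda$. Let
\[
\zeta_1:=\frac12-\frac{\ln(p/(s\ln p))}{x^2}\in\Big[\frac{\ln\ln p}{x^2},\frac12\Big].
\]
We have $\E\,\mathrm e^{\pm x\sqrt nS_j}=(1-x^2/n)^{-n/2}\leqslant2\mathrm e^{x^2/2}$. Lemma \ref{tool:gauss}.1 therefore gives
\begin{equation}\label{eq:excess}
\E\sum_j\big(|S_j|-(1-\zeta_1)\lambda\big)_+^2\leqslant\frac{4s\ln p}{nx^2}=o(s\lambda^2).
\end{equation}
By \eqref{eq:quad} and $s\lambda/\zeta_1=o(w)$, Lemma \ref{lem:up} applies wpa1 with $c_Q=1/4$. It yields $\|\hd\|_2+\|\hd\|_n\lesssim\sqrt s\eta$ and $\|\hd\|_1\lesssim s\eta/\zeta_1$.

Observe that $\Delta^*=2\zeta_1+2(\ln(p/(s\Lambda)))_+/x^2$. If $p/(s\Lambda)\leqslant\ln^8p$, then $\Delta^*\leqslant18\zeta_1$ and we are done. Otherwise, put
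\[
\Pi:=\frac p{s\Lambda}\wedge\frac ns\geqslant\ln^8p\qquad\text{and}\qquad\zeta_2:=\frac{\ln\Pi}{2x^2}\leqslant\frac14.
\]
Since $\ln(n/s)\gtrsim\ln p$, we have $\Delta^*\lesssim\zeta_1\vee\zeta_2$. It remains to show that $\|\hd\|_1\lesssim s\eta/\zeta_2$ wpa1.

\textbf{Step 2:} We restrict the regressor matrix. The LASSO residual is the Euclidean projection of the outcome vector onto a closed convex set depending only on $\bX$ and $\lambda$ (Tibshirani and Taylor, 2012). So, given $\bX$, the map $\boldsymbol\varepsilon\mapsto\bX\hd$ is single-valued, monotone and $1$-Lipschitz. As in Bellec and Tsybakov (2017), the Lipschitz property implies concentration: the Gaussian Poincar\'e inequality gives $\mathrm{var}(\|\hd\|_n\mid\bX)\leqslant1/n$. By Step 1, the conditional median of $\|\hd\|_n$ is wpa1 at most $C\sqrt s\eta$. Hence $\E[\|\hd\|_n^2\mid\bX]\lesssim s\eta^2$ wpa1.

Chevet's inequality (Ledoux and Talagrand, 1991, Theorem 3.20) gives
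\[
\E\big[\lambda_{\max}(\hS)^{1/2}\big]\lesssim\sqrt\Lambda+\sqrt{p/n}\lesssim\sqrt{p/(s\Pi)}.
\]
By Markov's inequality, $\lambda_{\max}(\hS)\leqslant p\ln p/(s\Pi)$ wpa1. Since $\|W\|_2^2\leqslant\lambda_{\max}(\hS)\|\hd\|_n^2$, the matrix $\bX$ wpa1 satisfies
\begin{equation}\label{eq:goodX}
\E[\|W\|_2^2\mid\bX]\lesssim\frac{\lambda^2p\ln p}\Pi\qquad\text{and}\qquad\max_j|\hS_{jj}-1|\lesssim\eta.
\end{equation}

\textbf{Step 3:} We show that few nearly free regressors are selected. All probabilities in this step are conditional on an $\bX$ satisfying \eqref{eq:goodX}. Let
\[
N:=\{j:\widehat\theta_j\neq0,\ z_jV_j>(1-\zeta_2)\lambda\}.
\]
By \eqref{eq:kkt}, each $j\in N$ satisfies either $|V_j|>(1-1/\ln p)\lambda$ or, for some $z\in\{-1,1\}$,
\begin{equation}\label{eq:two}
zV_j>(1-\zeta_2)\lambda\qquad\text{and}\qquad zW_j\leqslant-\lambda/\ln p.
\end{equation}
Since $\sqrt nV_j\sim\mathrm N(0,\hS_{jj})$, \eqref{eq:mills} shows that the expected number of indices of the first kind is $O(p\mathrm e^{-x^2/2}/x)=O(s/x)$.

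For the second kind, fix the component of $\boldsymbol\varepsilon$ orthogonal to $\bX_j$, which is independent of $V_j$. By the monotonicity in Step 2, $W_j=\bX_j^\top\bX\hd/n$ is then a non-decreasing function of $V_j$. So the first event in \eqref{eq:two} is increasing in $zV_j$ and the second is decreasing. By Chebyshev's association inequality, their joint probability is at most the product of their probabilities. This remains true after integrating out the orthogonal component, because the probability of the first event does not depend on it. That probability is $O(\mathrm e^{-x^2/2+\zeta_2x^2})=O(s\sqrt\Pi/p)$. By Markov's inequality and \eqref{eq:goodX}, the expected number of indices of the second kind is thus at most of order
\[
\frac{s\sqrt\Pi}p\sum_j\P\Big(|W_j|\geqslant\frac\lambda{\ln p}\Big)\lesssim\frac{s\sqrt\Pi}p\cdot\frac{p\ln^3p}\Pi\leqslant\frac s{\ln p}.
\]
Hence $|N|\leqslant s$ wpa1.

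\textbf{Step 4:} Let $T':=T\cup N$, so that $|T'|\leqslant2s$ wpa1. By \eqref{eq:kkt} and the definition of $N$,
\[
0\leqslant\hd^\top W=\sum_j\hd_j(V_j-\lambda z_j)\leqslant(\|V\|_\infty+\lambda)\|\hd_{T'}\|_1-\zeta_2\lambda\|\hd_{T'^c}\|_1.
\]
Therefore $\|\hd\|_1\lesssim\sqrt s\|\hd\|_2/\zeta_2\lesssim s\eta/\zeta_2$ wpa1.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:lin}, Parts 2 and 3}]
Consider any version of Example \ref{ex:lin} in $\mathcal P(\Lambda)$. It fits Lemma \ref{lem:low} with $H=\Sigma$, $\tau=1$, $h=1-1/(4s)$ and $\underline h=3/4$. Condition \eqref{eq:lowcond} holds wpa1 by \eqref{eq:quad}, $\E\|S_T\|_2^2=s/n$ and \eqref{eq:excess}. If $\Delta^*>10^{-5}$, we take $\rho=0$, and Part 2 follows from Lemma \ref{lem:low}.1.

Suppose that $\Delta^*\leqslant10^{-5}$, and set
\[
M:=\Lambda\wedge(p/s),\qquad d:=\lfloor sM/2\rfloor,\qquad g:=6\Delta^*,\qquad\rho:=32g/\sqrt s.
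\]
Then $s\rho^2\leqslant\Delta^*$ and $5/4+\rho^2d\leqslant\Lambda$, so the model belongs to $\mathcal P(\Lambda)$. The definition of $\Delta^*$ gives $2\ln M=(1-\Delta^*)x^2+2\ln\ln p$ and $\Delta^*x^2\geqslant2\ln\ln p$. In particular, $M$ is at least a fixed power of $p$, and the level $y$ in Lemma \ref{tool:gauss}.2 satisfies
\[
y^2\geqslant2\ln M-8\ln\ln p\geqslant(1-4\Delta^*)x^2.
\]
For $j\in J$ we can write $-\sqrt nS_j=\En[\varepsilon_i^2]^{1/2}\big(\sqrt{1-\rho^2}\,G_j+\rho G_0\big)$, with independent standard normal $G_0$ and $G_j$. So wpa1 at least $s\ln^2p$ indices $j\in J$ satisfy
\[
-\sqrt nS_j\geqslant\big(1-O_{\P}(n^{-1/2})\big)\big((1-5\Delta^*)x-O_{\P}(\Delta^*)\big)\geqslant(1-g)x.
\]
Since $g\ln p\to\infty$, Lemma \ref{lem:low}.2 applies and proves Part 2.

Now let $\Delta^*\to0$. For $\lambda'<\lambda$, adding the optimality inequalities for the two penalties gives $\|\widehat\theta(\lambda')\|_1\geqslant\|\widehat\theta(\lambda)\|_1$. By \eqref{eq:l1} and Parts 1 and 2, wpa1,
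\[
\|\widehat\theta(\lambda')-\theta_0\|_1\geqslant\|\widehat\theta(\lambda)\|_1-\|\theta_0\|_1\geqslant\|\hd\|_1-2\sqrt s\|\hd\|_2\gtrsim s\eta/\Delta^*.
\]
This is the first claim in Part 3.

For the second, put $f:=\hd_{T^c}=\widehat\theta_{T^c}$ and $\widetilde\delta:=\widetilde\theta-\theta_0$. By \eqref{eq:kkt}, $f^\top(V-\hS\hd)=\lambda\|f\|_1$. By the normal equations for $\widetilde\theta$, $f^\top(V-\hS\widetilde\delta)=0$. Subtracting gives
\[
\lambda\|f\|_1=f^\top\hS(\widetilde\delta-\hd)\leqslant\|f\|_n\big(\|\widetilde\delta\|_n+\|\hd\|_n\big).
\]
Wpa1, $\|\hd_T\|_n^2\leqslant(5/4+Cs\eta)\|\hd\|_2^2$, so that $\|f\|_n\leqslant\|\hd\|_n+\|\hd_T\|_n\lesssim\sqrt s\eta$. Also $\|f\|_1\gtrsim s\eta/\Delta^*$ wpa1. Hence $\|\widetilde\delta\|_n\geqslant c\sqrt s\eta/\Delta^*-C\sqrt s\eta$, which proves the claim.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{cor:rules}}]
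Apply Theorem \ref{thm:lin}.3 with $\Lambda=p$ and the penalty $\overline\lambda$ given by $n\overline\lambda^2=2\ln p+4\ln\ln p$, for which $\Delta^*\asymp\ln\ln p/\ln p$. It suffices to show that the three penalties are at most $\overline\lambda$ wpa1. For the first two, this follows from \eqref{eq:mills} and $2\ln(p/\alpha)=2\ln p+2\ln\ln p+O(1)$. For the third, $n\widehat q^{\,2}\leqslant2\ln(p/\alpha)\max_j\widehat\sigma_j^2$ by the union bound. So we need only show that $\max_j\widehat\sigma_j\leqslant1+1/\ln p$ wpa1. Assumption \ref{as:model}.4 fails in this design, so we argue directly.

For a grid point $\ell$, let $\hd_k(\ell)$ be the error of the LASSO computed without the $k$th fold $I_k$, and let
\[
\pi(\ell)^2:=\frac1n\sum_k\sum_{i\in I_k}\big(X_i^\top\hd_k(\ell)\big)^2.
\]
Given $\bX$ and the data outside $I_k$, the sum $\sum_{i\in I_k}\varepsilon_iX_i^\top\hd_k(\ell)$ is centered normal with variance $\sum_{i\in I_k}(X_i^\top\hd_k(\ell))^2$. There are $O(\ln n)$ such sums, so wpa1 each is at most $n\eta\pi(\ell)$ in absolute value. The cross-validated mean squared error at each $\ell$ is then within $2K\eta\pi(\ell)$ of $\En[\varepsilon_i^2]+\pi(\ell)^2$. Consequently, the selected point $\widehat\ell$ satisfies $\pi(\widehat\ell)\leqslant\pi(\ell)+2K\eta$ for all $\ell$.

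The grid contains a point $\ell\asymp\eta$ with $(n-|I_k|)\ell^2\geqslant2\ln p$ for all $k$. Theorem \ref{thm:lin}.1, applied to each training sample, gives $\|\hd_k(\ell)\|_1\lesssim s\eta\ln p$ wpa1. As $\max_i\|X_i\|_\infty\lesssim\sqrt{\ln p}$ wpa1, we get
\[
\max_j\En[(\widehat U_i-U_i)^2X_{i,j}^2]^{1/2}\leqslant\pi(\widehat\ell)\max_i\|X_i\|_\infty\lesssim s\eta\ln^2p=o(1/\ln p).
\]
Finally, $\max_j\En[\varepsilon_i^2X_{i,j}^2]=1+O_{\P}(\eta)$ by Bernstein's inequality applied given $\boldsymbol\varepsilon$. The triangle inequality completes the proof.
\end{proof}

\section{Fundamental Tools}

The first theorem specializes results of CS to our regime. Part 1 combines their Lemma B.10 with their Lemma B.18, taken with $q=0$ and $t=\ln n$. Part 2 is contained in their Theorem D.8. The quantities $\widehat U_i$ and $\widehat q$ do not depend on the markup.

\begin{thm}[\textbf{Residuals and Bootstrap Quantiles}]\label{tool:cs}
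Let \eqref{eq:regime} and Assumptions \ref{as:model} and \ref{as:tune} hold. Suppose that $n^{1/r}B_ns\eta\ln n\to0$ and $(B_n^4+\widetilde B_n^4)\ln^2p/n\to0$.
\begin{enumerate}
\item We have $\E[UX]=0$ and, wpa1, $\En[(\widehat U_i-U_i)^2]\leqslant C\ln^3n\sqrt{s/n}$.
\item Suppose that $\max_j\En[(\widehat U_i-U_i)^2X_{i,j}^2]\leqslant a_n^2/\ln^2(pn)$ wpa1 for a non-random $a_n$. Let $G\sim\mathrm N(0,\E[U^2XX^\top])$ and $\beta_n:=C\max\{a_n,(\widetilde B_n^4\ln^6(pn)/n)^{1/6}\}$. Then wpa1 $\sqrt n\widehat q$ is at least the $(1-\alpha-\beta_n)$-quantile of $\|G\|_\infty$.
\end{enumerate}
\end{thm}

The next result is a special case of Theorem 1(i) in Chen et al.\ (2015).

\begin{thm}[\textbf{Gaussian H\"older Inequality}]\label{tool:cdp}
Let $G\sim\mathrm N(0,\Omega)$ in $\R^p$, and let $\Gamma\geqslant1$ be such that $\Gamma\,\mathrm{diag}(\Omega)-\Omega$ is positive semi-definite. Then $\E\prod_jf_j(G_j)\leqslant\prod_j(\E[f_j(G_j)^\Gamma])^{1/\Gamma}$ for all measurable $f_j\geqslant0$.
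\end{thm}

We also use the standard tail bounds for $N\sim\mathrm N(0,1)$ and $z\geqslant0$,
\begin{equation}\label{eq:mills}
\P(|N|>z)\leqslant\mathrm e^{-z^2/2}\qquad\text{and}\qquad\P(|N|>z)\asymp\frac{\mathrm e^{-z^2/2}}{1+z}.
\end{equation}

\begin{lem}[\textbf{Exceedances}]\label{tool:gauss}
\leavevmode
\begin{enumerate}
\item Let $x,\sigma>0$ and $\zeta\in[0,1]$. If a random variable $Z$ satisfies $\E\,\mathrm e^{\pm tZ}\leqslant2\mathrm e^{t^2\sigma^2/2}$ at $t=x/\sigma^2$, then
\[
\E\big(|Z|-(1-\zeta)x\big)_+^2\leqslant\frac{4\sigma^4}{x^2}\exp\Big(-\frac{(1-2\zeta)x^2}{2\sigma^2}\Big).
\]
\item Let $s\ln^3p\leqslant d\leqslant p$ and $y:=\sqrt{2\ln(d/(s\ln^3p))}$. Among $d$ independent standard normal variables, wpa1 at least $s\ln^2p$ exceed $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 follows from $z_+^2\leqslant\mathrm e^{tz}/t^2$ and $\mathrm e^{t|Z|}\leqslant\mathrm e^{tZ}+\mathrm e^{-tZ}$. In Part 2, the number of exceedances is binomial. By \eqref{eq:mills}, its mean is of order $s\ln^3p/(1+y)\gtrsim s\ln^{5/2}p$, and Chebyshev's inequality gives the claim.
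\end{proof}

\end{document}
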